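\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argmin}{argmin}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{On the Noise Tolerance of the SINDy Algorithm:\\ A Phase Transition at Capacity One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SINDy algorithm selects governing equations by alternating least squares and thresholding. It is usually run on monomial dictionaries, whose condition number is exponential in the degree $p$, so guarantees based on conditioning require exponentially small noise. We show that conditioning is the wrong criterion. For every dictionary of full column rank, we determine the noise level at which the algorithm breaks down, up to a factor polynomial in the number $n$ of terms. For monomials, this level has a phase transition, which for scalar and product data occurs exactly at logarithmic capacity one. In particular, if the states are sampled from a box with all sides longer than $4$, then about $n\log^2p$ noisy samples suffice for exact recovery. If one side is shorter than $4$, then $e^{cp}$ samples are necessary, for any threshold. In the first case the algorithm takes $\Theta(\log p)$ steps, and any fixed number of steps would again require exponentially many samples. The transition persists when the states are noisy and the derivatives are computed by central differences.
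\end{abstract}

\section{Introduction}

Let a state $u(t)\in\R^d$ follow an unknown equation $\dot u=F(u)$, and let $f$ be one component of $F$. The \textit{sparse identification of nonlinear dynamics} (SINDy) method \cite{BPK} looks for $f$ among the sparse combinations of $n$ candidate functions, most often all monomials of degree at most $p$. Evaluating the candidates at $m$ observed states gives a linear system:
\begin{align}
b=Ax^*+\eta. \label{eq:model}
\end{align}
Here $A\in\R^{m\times n}$ is the dictionary, $b$ holds the measured derivatives, $x^*$ holds the coefficients of $f$, and $\eta$ is the error. Given a threshold $\lambda>0$, the algorithm starts from $S^{-1}=\{1,\dots,n\}$ and computes, for $k\ge0$:
\begin{align}
x^k=\argmin_{\supp(x)\subseteq S^{k-1}}\|Ax-b\|_2,\qquad S^k=\{j:|x^k_j|\ge\lambda\}. \label{eq:scheme}
\end{align}

Zhang and Schaeffer \cite{ZS} proved that this scheme stops within $n$ steps at a local minimizer of an $\ell^0$-penalized least-squares problem. They characterized recovery in one step, and gave a $10\times10$ example in which one step is not enough. They also recovered the Lorenz system from noisy data with a dictionary of degree five. Their paper ends by asking how the threshold, the noise and the recovery error are related.

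Several works have taken up this question. Messenger and Bortz \cite{MB} proved consistency results for the weak form of SINDy, using one round of thresholding. Gao, Fasel, Brunton and Kutz \cite{GFBK} bounded the selection errors of a truncated scheme and of its bagged version. Das, Dattge and Pr\"omel \cite{DDP} obtained rates for an $\ell^1$-penalized variant. A model of the first thresholding step is developed in \cite{GAL}, and the product of the condition number and the noise level is proposed as a diagnostic in \cite{MABKP}. These analyses pass through the error of the first fit $x^0$ or through the smallest singular value of $A$.

Monomial dictionaries on real data are exponentially ill-conditioned in $p$ \cite{Beck}, and this is a recognized obstacle in applications \cite{FMJ}. Arguments of the above type therefore need exponentially small noise, or exponentially many samples. They also leave open why the units of the data matter so much. Raut, Wilke and Schmidt \cite{RWS} report that the algorithm tolerates noise on standard systems in their original units, and deteriorates sharply once the trajectories are normalized. The dictionary is ill-conditioned in both cases.

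\subsection{Contribution}

We analyze the scheme \eqref{eq:scheme} run to termination. Section \ref{sec:general} treats arbitrary dictionaries. Orthogonalize the columns in some order, with the true terms first, and record the smallest pivot of a spurious term. One-step thresholding is limited by the \textit{worst} order. We prove that the noise tolerance of the full algorithm is given by the \textit{best} order, up to polynomial factors, although the algorithm is never told this order.

Section \ref{sec:poly} contains the main result, a phase transition for monomial dictionaries. If the data have capacity greater than one, each step reduces the degree of the active set by a constant factor, and the ill-conditioning is harmless. If one coordinate of the data has capacity less than one, a theorem of Fekete on integer polynomials produces a set of spurious terms that the algorithm cannot remove. An interval has capacity one when its length is $4$. This gives the jump from nearly linear to exponential sample complexity stated in Theorem \ref{thm:summary}. We also show that every compactly supported distribution of positive capacity, in any dimension, has a critical choice of units. Section \ref{sec:app} treats noisy states and finite differences.

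\section{Recovery Analysis}

Write $[n]=\{1,\dots,n\}$ and $\bar T=[n]\setminus T$. Throughout, $A$ has full column rank and columns $a_j$. The true support $S=\supp(x^*)$ has $s$ elements, where $1\le s<n$, and $x_{\min}=\min_{j\in S}|x^*_j|$. The least-squares solution supported in $T$ is denoted by $x(T)$. The sets $S^k$ are nested, so the iterates become equal to a vector $\hat x$, whose nonzero entries have modulus at least $\lambda$ \cite{ZS}. The scheme \textit{recovers} $S$ if $\supp(\hat x)=S$, in which case $\hat x=x(S)$.

For $j\in T$, define:
\begin{align*}
\delta_j(T):=\dist\big(a_j,\ \operatorname{span}\{a_i:i\in T\setminus\{j\}\}\big).
\end{align*}
Let $e_j$ be the normalized component of $a_j$ orthogonal to this span. If $\supp(z)\subseteq T$, then
\begin{align}
\langle Az,e_j\rangle=\delta_j(T)z_j,\qquad\text{and hence}\qquad\delta_j(T)|z_j|\le\|Az\|_2. \label{eq:dual}
\end{align}

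We say that $\lambda$ is \textit{drawn at level} $\Lambda$ if $\lambda=\Lambda\exp(\xi)$, where $\xi$ is uniform on $[0,1]$ and independent of the data. By Fubini's theorem, a statement that holds with high probability for such a $\lambda$ also holds for most fixed thresholds in its range, which lies in $[\Lambda,3\Lambda]$.

\subsection{General Dictionaries}
\label{sec:general}

Three constants describe the effect of noise:
\begin{align*}
\beta_S&:=\min_{j\in\bar S}\delta_j([n]),\qquad\qquad
\kappa_S:=\min_{\emptyset\ne T\subseteq\bar S}\ \max_{j\in T}\delta_j(S\cup T),\\
\gamma_S&:=\min\big\{\|Az\|_2:\ z_{\bar S}\ne0,\ \text{and } z_j=0\text{ or }|z_j|\ge1\text{ for each }j\in\bar S\big\}.
\end{align*}
Consider the orders of the columns in which $S$ comes first. The \textit{pivot} of a column is its distance to the span of the earlier columns.

\begin{proposition}\label{prop:pivot}
Over all such orders, the smallest pivot in $\bar S$ has minimum $\beta_S$ and maximum $\kappa_S$. Moreover, $\kappa_S\le\gamma_S\le n\kappa_S$.
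\end{proposition}

\begin{proof}
The pivot of $j$ is at least $\delta_j([n])$, with equality if $j$ is last. This gives the minimum. In any order, the last element $j$ of a set $T\subseteq\bar S$ has pivot at most $\delta_j(S\cup T)$, so some pivot is at most $\kappa_S$. Conversely, start from $T=\bar S$ and repeatedly remove an index that maximizes $\delta_j(S\cup T)$. In the reverse of this order, all pivots in $\bar S$ are at least $\kappa_S$.

If $z$ is feasible for $\gamma_S$, then \eqref{eq:dual} on the set $S\cup\supp(z)$ gives $\|Az\|_2\ge\kappa_S$. For the other bound, let $T$ attain $\kappa_S$, and form the vectors $e_j$ for the set $S\cup T$. Choose signs $\epsilon_j$ that maximize the norm of $v=\sum_{j\in T}\epsilon_je_j$. Since $\|v-2\epsilon_je_j\|_2\le\|v\|_2$, we have $\epsilon_j\langle v,e_j\rangle\ge1$. By \eqref{eq:dual}, the solution of $Az=\kappa_Sv$ is feasible, and $\|v\|_2\le n$.
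\end{proof}

The proof computes $\kappa_S$ in polynomial time. The greedy order is the one used in V-BLAST decoding \cite{VBLAST}, and the choice of signs is Bang's lemma \cite{Bang}. The contrast between $\beta_S$ and $\kappa_S$ parallels the one between rounding and the nearest-plane method for lattices \cite{Babai}.

Our main tool is the \textit{$T$-protected scheme}, which never removes the indices in a nonempty set $T$:
\begin{align*}
U^{-1}=[n],\qquad y^k=x(U^{k-1}),\qquad U^k=T\cup\{j:|y^k_j|\ge\lambda\}.
\end{align*}
The sets $U^k$ are nested and nonempty, so $y^k=y^{n-1}$ for all $k\ge n$.

\begin{lemma}\label{lem:protect}
\begin{enumerate}[(i)]
\item If $T\subseteq S^{k-1}$, then $y^k=x^k$. If $|y_j^k|\ge\lambda$ for all $j\in T$ and all $k$, then the two schemes coincide.
\item If $\supp(z)\subseteq T$, then replacing $b$ by $b+Az$ leaves each $U^k$ unchanged and replaces $y^k$ by $y^k+z$.
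\end{enumerate}
\end{lemma}

\begin{proof}
If $U^{k-1}=S^{k-1}$, then $y^k=x^k$ and $U^k=T\cup S^k$. Part (i) follows by induction. If $U\supseteq T$, the change in (ii) adds $z$ to $x(U)$. This does not affect the entries outside $T$, which are the only ones tested. Part (ii) also follows by induction.
\end{proof}

Thus $\lambda\gamma_S$ is the exact radius of the deterministic errors under which all coefficients outside a few short intervals are recovered.

\begin{theorem}\label{thm:radius}
Fix $A$, $S$ and $\lambda$.
\begin{enumerate}[(i)]
\item Suppose that the projection of $\eta$ onto the range of $A$ has norm less than $\lambda\gamma_S$. Then the $S$-protected scheme ends at the set $S$. There are sets $E_j\subset\R$, independent of $x^*$ and each a union of at most $n$ intervals of length $2\lambda$, such that \eqref{eq:scheme} recovers $S$ whenever $x^*_j\notin E_j$ for all $j\in S$.
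\item For some $\eta$ of norm $\lambda\gamma_S$, recovery fails for every $x^*$ with support $S$.
\item For some $\eta$ of norm $\lambda\beta_S$, we have $S^0\ne S$ for every $x^*$ with support $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:protect}(ii), $y^k=x^*+z^k$, where $z^k$ are the $S$-protected iterates for the data $\eta$. Each $Az^k$ is the projection of $\eta$ onto a subspace of the range of $A$, so $\|Az^k\|_2<\lambda\gamma_S$. The entries of the final $z^k$ on $\bar S$ are zero or have modulus at least $\lambda$. By the definition of $\gamma_S$, they all vanish. Set $E_j=\bigcup_{k<n}(-z^k_j-\lambda,-z^k_j+\lambda)$ and apply Lemma \ref{lem:protect}(i).

(ii) Let $z$ attain $\gamma_S$ and take $\eta=\lambda Az$, so that $x^0=x^*+\lambda z$. Either the first step removes an index of $S$, or $S^0=\supp(x^0)$. In the second case $\hat x=x^0$, whose support is larger than $S$.

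(iii) Take $\eta=\lambda\beta_Se_j$, where $j$ attains $\beta_S$ and $e_j$ is formed for $[n]$. Then $x^0_j=\lambda$.
\end{proof}

Part (i) does not require the early iterates to be accurate. A true coefficient may be overwhelmed by noise for many steps. It is lost only if it lands in $(-\lambda,\lambda)$.

We now fix $x^*$ and take Gaussian errors, allowing a deterministic bias $\eta_0$:
\begin{align}
\eta=\eta_0+\tau g,\qquad g\sim\mathcal N(0,I_m),\qquad\tau>0. \label{eq:noise}
\end{align}
The active sets depend on the noise, so the iterates are not Gaussian. The next two lemmas handle this dependence, first for spurious terms and then for true terms.

\begin{lemma}\label{lem:survive}
Assume \eqref{eq:noise} and fix $\lambda$. For all $T\subseteq[n]$, $j\in T$, $k\ge0$ and $t>0$,
\begin{align*}
\Prob\big(T\subseteq S^{k-1}\text{ and }|x^k_j|<t\big)\le t\,\delta_j(T)/\tau.
\end{align*}
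\end{lemma}

\begin{proof}
On this event, $x^k$ equals the $T$-protected iterate $y^k$. Write $b=Ax(T)+b^\perp$. The two parts are independent, and by Lemma \ref{lem:protect}(ii), $y^k-x(T)$ is a function of $b^\perp$. By \eqref{eq:dual}, $x(T)_j=\langle b,e_j\rangle/\delta_j(T)$. Given $b^\perp$, the variable $y^k_j$ is therefore Gaussian, with density at most $\delta_j(T)/(\sqrt{2\pi}\,\tau)$.
\end{proof}

\begin{lemma}\label{lem:loss}
Assume \eqref{eq:noise}, and let $\lambda$ be drawn at level $\Lambda$. For every $N$, the $S$-protected iterates satisfy:
\begin{align*}
\Prob\big(|y^k_j|<\lambda\text{ for some }j\in S,\ k<N\big)\le\frac{6sN\Lambda}{x_{\min}}\Big(1+\sqrt{2n}+\frac{\|\eta_0\|_2}{\tau}\Big).
\end{align*}
\end{lemma}

\begin{proof}
We may project $\eta$, $\eta_0$ and $g$ onto the range of $A$, which we identify with $\R^n$. Put $\zeta=\eta/\lambda$. The protected scheme is homogeneous in the pair $(b,\lambda)$. Hence $y^k=x^*+\lambda z^k(\zeta)$, where $z^k(\zeta)$ is the protected iterate for the data $\zeta$ and the threshold $1$.

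Fix $\zeta$. The inequality $|y^k_j|<\lambda$ reads $|x^*_j/\lambda+z^k_j(\zeta)|<1$, which confines $1/\lambda$ to an interval of length at most $2/x_{\min}$. Since $|d\xi|=\lambda\,|d(1/\lambda)|$ and $\lambda\le3\Lambda$, the values of $\xi$ for which the event in the lemma occurs have measure at most $6sN\Lambda/x_{\min}$.

The joint density of $(\xi,\zeta)$ is $H=(\lambda/\tau)^n\phi((\lambda\zeta-\eta_0)/\tau)$, where $\phi$ is the standard Gaussian density. It remains to bound $\int\sup_\xi H\,d\zeta$. We have $\sup_\xi H\le\int_0^1(H+|\partial_\xi H|)\,d\xi$, and $\partial_\xi\log H=n-\langle g,g+\eta_0/\tau\rangle$ with $g=(\lambda\zeta-\eta_0)/\tau$. Therefore,
\begin{align*}
\int\sup_\xi H\,d\zeta\le1+\E\big|n-\|g\|_2^2\big|+\frac{\E|\langle g,\eta_0\rangle|}{\tau}\le1+\sqrt{2n}+\frac{\|\eta_0\|_2}{\tau},
\end{align*}
which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:white}
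Let $\eta\sim\mathcal N(0,\tau^2I_m)$. For every fixed $\lambda$,
\begin{align*}
\Prob(S\text{ is recovered})\le n^2\lambda\kappa_S/\tau.
\end{align*}
If $\lambda$ is drawn at level $\Lambda$, then
\begin{align*}
\Prob(S\text{ is not recovered})\le\frac{n\tau^2}{\Lambda^2\kappa_S^2}+\frac{15sn^{3/2}\Lambda}{x_{\min}}.
\end{align*}
\end{theorem}

\begin{proof}
Let $T$ attain $\kappa_S$. If $S$ is recovered, there is a first step $k<n$ at which some $j\in T$ is removed, and then $S\cup T\subseteq S^{k-1}$. Apply Lemma \ref{lem:survive} to $S\cup T$ with $t=\lambda$, and sum over $j$ and $k$.

By Markov's inequality and $\kappa_S\le\gamma_S$, the hypothesis of Theorem \ref{thm:radius}(i) fails with probability at most $n\tau^2/(\Lambda\kappa_S)^2$. The second bound now follows from Lemma \ref{lem:protect}(i) and Lemma \ref{lem:loss} with $N=n$.
\end{proof}

A suitable threshold therefore succeeds when $\tau\ll x_{\min}\kappa_S/(sn^2)$, and each threshold $\lambda\le2x_{\min}$ fails when $\tau\gg n^2x_{\min}\kappa_S$. A larger threshold forces a relative error of at least one in the smallest coefficient. For every dictionary and every $x^*$, the critical noise level is thus $x_{\min}\kappa_S$, up to a factor polynomial in $n$.

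\subsection{Monomial Dictionaries and Capacity}
\label{sec:poly}

Let $\Pi_j$ be the space of real polynomials of degree at most $j$ in $d$ variables. Fix a nonzero polynomial $f$ of degree $q$, with coefficient vector $x^*$, and let $p\ge q+2$. Given states $v_1,\dots,v_m\in\R^d$, set:
\begin{align*}
A_{i\alpha}=m^{-1/2}v_i^\alpha,\qquad|\alpha|\le p,\qquad n=\binom{p+d}{d}.
\end{align*}
We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\mu_m$ for the empirical measure of the states. If $P$ has coefficient vector $z$, then $\|Az\|_2=\|P\|_{\mu_m}$. The derivatives are also scaled by $m^{-1/2}$, so independent $\mathcal N(0,\sigma^2)$ errors in them correspond to $\eta_0=0$ and $\tau=\sigma/\sqrt m$. The letters $c$ and $C$ denote positive constants that do not depend on $p$, $m$, $\lambda$ or $\tau$.

Let $M_r(P)$ be the maximum of $|P|$ on the polydisc $\{w\in\C^d:|w_i|\le r\text{ for all }i\}$. For a probability measure $\mu$ and constants $C_0>0$ and $r\ge\rho>0$, consider the growth condition:
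\begin{align}
M_r(P)\le C_0\,(r/\rho)^j\,\|P\|_\mu\qquad\text{for all }P\in\Pi_j. \label{eq:growth}
\end{align}
It remains true when $r$ is increased, since the maximum principle gives $M_{r'}(P)\le(r'/r)^jM_r(P)$ for $r'\ge r$. By Cauchy's estimate, it bounds the coefficients of $P\in\Pi_j$:
\begin{align}
|z_\alpha|\le C_0\,r^{j-|\alpha|}\rho^{-j}\|P\|_\mu. \label{eq:coef}
\end{align}
The \textit{capacity} $\capa(\mu)$ is the supremum of those $\rho$ for which some $C_0$ and $r$ make \eqref{eq:growth} true for all $j$, and is zero if there are none. This is an $L^2$ version of the capacity associated with Siciak's extremal function \cite{Siciak}.

We use three classical facts. For compact $K\subset\R$, let $\capa(K)$ be the logarithmic capacity.
\begin{enumerate}[(a)]
\item A measure with support $K$ is \textit{regular} if its monic orthogonal polynomials satisfy $\|\pi_j\|^{1/j}\to\capa(K)$ \cite{ST}. The uniform measure on an interval of length $\ell$ is regular, and the interval has capacity $\ell/4$.
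\item (Fekete \cite{Fekete}.) If $\capa(K)<1$, then some nonzero polynomial $W$ with integer coefficients satisfies $\max_K|W|<1$.
\item (Remez inequality \cite{BG}.) Let $\Omega\subset\R^d$ be a convex body, and let $E\subseteq\Omega$ have volume at least $(1-\epsilon)|\Omega|$, where $0<\epsilon<1$. With $\mathcal T_j$ the Chebyshev polynomial, every $P\in\Pi_j$ satisfies:
\begin{align*}
\max_\Omega|P|\le\mathcal T_j\Big(\frac{1+\epsilon^{1/d}}{1-\epsilon^{1/d}}\Big)\sup_E|P|.
\end{align*}
\end{enumerate}
The next proposition collects the properties of $\capa(\mu)$ that we need. Its arguments are standard. Boxes are always parallel to the axes.

\begin{proposition}\label{prop:cap}
Let $\mu$ have compact support, and let $\mu^L$ be its image under $u\mapsto Lu$.
\begin{enumerate}[(i)]
\item $\capa(\mu^L)=L\capa(\mu)$. If $\mu\ge c\mu'$, then $\capa(\mu)\ge\capa(\mu')$.
\item If $\mu$ is a product of regular measures whose supports $K_1,\dots,K_d$ have positive capacity, then $\capa(\mu)=\min_i\capa(K_i)$.
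\item If $d\ge2$ and $\iint|u-v|^{-(d-1+\epsilon)}\,d\mu(u)\,d\mu(v)<\infty$ for some $\epsilon\in(0,1)$, then $\capa(\mu)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from the definition. Let $\mu$ be supported in the ball $|u|\le R$.

(ii) Take $\rho<\rho_1<\min_i\capa(K_i)$. The monic orthogonal polynomial of degree $j$ of each factor has its zeros in $[-R,R]$ and has norm at least $c\rho_1^j$. Expand $P\in\Pi_j$ in products of the orthonormal polynomials. For $r\ge\rho_1$, the Cauchy--Schwarz inequality gives:
\begin{align*}
M_r(P)\le C(j+1)^{d/2}\big((r+R)/\rho_1\big)^j\|P\|_\mu.
\end{align*}
For large $r$ we have $(r+R)/\rho_1<r/\rho$, and \eqref{eq:growth} follows. Conversely, \eqref{eq:coef} implies $\|\pi_j\|\ge\rho^j/C_0$ for each factor, so \eqref{eq:growth} forces $\rho\le\min_i\capa(K_i)$.

(iii) By the projection and slicing theorems \cite[Chapters 9 and 10]{Mattila}, in suitable orthogonal coordinates $(y,t)\in\R^{d-1}\times\R$ we have $d\mu=d\mu_y(t)\,dy$, where $\iint|t-t'|^{-\epsilon}d\mu_y\,d\mu_y<\infty$ for almost every $y$. Choose a set $Y$ of positive measure on which these energies are bounded above and the masses of $\mu_y$ are bounded below. For $y\in Y$, the normalized measure $\bar\mu_y$ gives each interval $I$ mass at most $C|I|^{\epsilon/2}$. Hence
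\begin{align*}
\int\log|t-w|\,d\bar\mu_y(t)\ge\log\max_{|t|\le R}|t-w|-C\qquad\text{for all }w\in\C.
\end{align*}
Factoring $P(y,\cdot)$ and using Jensen's inequality, we get $\max_{|t|\le R}|P(y,t)|\le C^{j+1}\|P(y,\cdot)\|_{\mu_y}$. By Markov's inequality, the last norm is at most $C\|P\|_\mu$ on half of $Y$. So $|P|\le C^{j+1}\|P\|_\mu$ on a set of volume at least $R|Y|$ inside a fixed box. By (c), such a bound holds on the whole box. Now apply (ii) to the uniform measure on that box.
\end{proof}

We begin with capacity greater than one. The constants in the following theorem do not involve the condition number of $A$.

\begin{theorem}\label{thm:stable}
Suppose that $\mu_m$ satisfies \eqref{eq:growth} for all $j\le p$, with $\rho>1$. Assume \eqref{eq:noise}, and let $\lambda$ be drawn at a level $\Lambda\ge C\|\eta_0\|_2$. Then the scheme recovers $S$ within $C\log p$ steps, except with probability at most
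\begin{align}
2\exp\Big(-\frac{c\Lambda^2}{\tau^2}\Big)+\frac{C\Lambda}{x_{\min}}\Big(\sqrt n+\frac{\|\eta_0\|_2}{\tau}\Big)\log p. \label{eq:stable}
\end{align}
The output is then $x(S)$, and $\E\|x(S)-x^*\|_2\le C(\|\eta_0\|_2+\tau)$. The constants depend only on $C_0$, $r$, $\rho$, $d$ and $q$.
\end{theorem}

\begin{proof}
Let $Q_j$ be the orthogonal projection onto the span of the columns of degree at most $j$. Define a seminorm $Z$ and a number $\theta\in[1/2,1)$ by:
\begin{align*}
Z(\eta)^2:=\sum_{j=0}^p\rho^{-j}\|Q_j\eta\|_2^2,\qquad r^{1-\theta}=\rho^{1/2}.
\end{align*}
We first follow the $S$-protected scheme on the event
\begin{align}
C_0r^qZ(\eta)<\Lambda. \label{eq:good}
\end{align}
Let $p_k\ge q$ be the largest degree in $U^{k-1}$, and write $y^k=x^*+z^k$. The vector $Az^k$ is the projection of $\eta$ onto a subspace of the range of $Q_{p_k}$. Its norm is thus at most $\rho^{p_k/2}Z(\eta)$, and \eqref{eq:coef} gives:
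\begin{align}
|z^k_\alpha|\le C_0\,r^{p_k-|\alpha|}\rho^{-p_k/2}Z(\eta). \label{eq:peel}
\end{align}
If $|\alpha|\ge\theta p_k$, the right-hand side is at most $C_0Z(\eta)<\lambda$. All such terms outside $S$ are removed, so
\begin{align*}
p_{k+1}\le\max\{q,\theta p_k\}.
\end{align*}
Since $p_0=p$ and the $p_k$ are integers, $p_{k_0}=q$ for $k_0=\lfloor\log p/\log(1/\theta)\rfloor+1$. At this step, \eqref{eq:good} and \eqref{eq:peel} give $|z_\alpha^{k_0}|<\lambda$ for every $\alpha$. Hence $U^{k_0}=S$, and $y^k=x(S)$ for all $k>k_0$.

Next we bound the probability that \eqref{eq:good} fails. We have $Z(\eta_0)\le(1-1/\rho)^{-1/2}\|\eta_0\|_2$, so the hypothesis on $\Lambda$ gives $C_0r^qZ(\eta_0)\le\Lambda/2$. The nonnegative quadratic form $Z(g)^2$ has trace at most
\begin{align*}
B:=\sum_{j\ge0}\rho^{-j}\binom{j+d}{d}=(1-1/\rho)^{-d-1}.
\end{align*}
Diagonalizing it and using convexity, we obtain $\E\exp(Z(g)^2/(4B))\le\E\exp(g_1^2/4)=\sqrt2$. So \eqref{eq:good} fails with probability at most the first term of \eqref{eq:stable}.

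Lemma \ref{lem:loss} with $N=k_0+2$ gives the second term. Outside both exceptional events, the protected scheme coincides with \eqref{eq:scheme} by Lemma \ref{lem:protect}(i). Finally, \eqref{eq:coef} with $j=q$ gives $\|x(S)-x^*\|_2\le C\|Q_q\eta\|_2$, which implies the error bound.
\end{proof}

Below capacity one, the obstruction is a polynomial that is tiny on the data but has no small nonzero coefficient.

\begin{theorem}\label{thm:unstable}
Let the states lie in a fixed compact set $K\subset\R^d$. Suppose that some nonzero polynomial $W$ with integer coefficients satisfies $\max_K|W|<1$. By (b), this holds if the projection of $K$ onto some axis has capacity less than one. Then $\kappa_S\le\gamma_S\le Ce^{-cp}$.

Moreover, assume \eqref{eq:noise} with $\tau\ge e^{-cp}$, and let $p$ be large. For each $\lambda\le e^{cp}$, with probability at least $1-e^{-cp}$, the output contains a spurious term whose coefficient has modulus at least $e^{cp}$.
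\end{theorem}

\begin{proof}
The polynomial $W$ is not constant. Let $z$ be the coefficient vector of
\begin{align}
P=u_1^{q+1}\,W^{\lfloor(p-q-1)/\deg W\rfloor}\in\Pi_p, \label{eq:integer}
\end{align}
and let $T=\supp(z)$. Then $T$ is nonempty and disjoint from $S$, and $\|Az\|_2\le Ce^{-4cp}$ for some $c>0$. The entries of $z$ are integers. So $z$ is feasible for $\gamma_S$, and \eqref{eq:dual} gives $\delta_\alpha(T)\le Ce^{-4cp}$ for all $\alpha\in T$.

Put $t=e^{cp}\ge\lambda$. Suppose that $|x^k_\alpha|<t$ for some $\alpha\in T$ and some $k$, and take the first such $k$. Then $T\subseteq S^{k-1}$. Each earlier step removed at least one index, so $k<n$. By Lemma \ref{lem:survive}, this has probability at most
\begin{align*}
Cn^2te^{-4cp}/\tau\le Cn^2e^{-2cp}\le e^{-cp}
\end{align*}
for large $p$. Otherwise, $|\hat x_\alpha|\ge t$ for all $\alpha\in T$.
\end{proof}

The next result shows that the logarithmic number of steps in Theorem \ref{thm:stable} is needed, in any units.

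\begin{theorem}\label{thm:steps}
Let the states lie in $[-R,R]^d$, and let $J\ge\max\{3,2R\}$ be an odd integer. Assume \eqref{eq:noise}. Fix $\lambda$ and $N$, and suppose that $a:=\lfloor p/J^{N+1}\rfloor>q$. Then
\begin{align*}
\Prob(S^k=S\text{ for some }k\le N)\le(N+1)\,2^{1-a}\lambda/\tau.
\end{align*}
\end{theorem}

\begin{proof}
For a suitable sign, $V(t)=\pm(R/J)\mathcal T_J(t/R)$ has lowest term $t$, and $|V|\le1/2$ on $[-R,R]$. Let $T_k$ consist of the monomials $u_1^j$ with $a\le j\le p/J^k$, which we label by $j$. If $j\in T_{k+1}$, then $V(u_1)^j$ has lowest term $u_1^j$ and degree $Jj$. It is therefore supported in $T_k$, and \eqref{eq:dual} gives $\delta_j(T_k)\le2^{-j}$. By Lemma \ref{lem:survive},
\begin{align*}
\Prob\big(T_k\subseteq S^{k-1}\text{ and }T_{k+1}\not\subseteq S^k\big)\le\sum_{j\ge a}2^{-j}\lambda/\tau=2^{1-a}\lambda/\tau.
\end{align*}
We have $T_0\subseteq S^{-1}$. If none of these events occurs for $k\le N$, then the spurious term $u_1^a$ lies in all of $S^0,\dots,S^N$.
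\end{proof}

We can now state the transition in terms of the number of samples.

\begin{theorem}\label{thm:summary}
Fix $f$, a noise level $\sigma>0$, a box $\Omega\subset\R^d$ with shortest side $\ell$, and a probability density on $\Omega$ that is bounded away from zero. Draw $m\ge n$ independent states from this density, and observe the values $f(v_i)$ with independent $\mathcal N(0,\sigma^2)$ errors. Each of the following holds with probability tending to one as $p\to\infty$.
\begin{enumerate}[(i)]
\item Let $\ell>4$ and $m/(n\log^2p)\to\infty$. Draw $\lambda$ at any level $\Lambda$ with $\Lambda\sqrt m\to\infty$ and $\Lambda\sqrt n\log p\to0$. Then the scheme recovers $S$ within $C\log p$ steps. The same is true for a suitable deterministic $\lambda\in[\Lambda,3\Lambda]$.
\item Let $\ell<4$ and $m\le e^{cp}$. Then, for any sequence of thresholds, either $\hat x=0$ or $\|\hat x\|_\infty\ge e^{cp}$.
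\item Let $\ell$ be arbitrary and $\lambda$ be bounded. If $k$ is fixed and $m\le e^{c_kp}$, for a constant $c_k>0$, then $S^k\ne S$. If $m$ is polynomial in $p$, then $S^k\ne S$ for all $k\le c\log p$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $A$ has full rank almost surely. We condition on the states, so that $\eta_0=0$ and $\tau=\sigma/\sqrt m$. Part (ii) follows from Theorem \ref{thm:unstable} if $\lambda\le e^{cp}$, and is automatic for larger $\lambda$. Part (iii) follows from Theorem \ref{thm:steps}, first with $N=k$ and then with the largest $N$ such that $J^{N+1}\le\sqrt p$.

For (i), by Theorem \ref{thm:stable} it suffices to verify \eqref{eq:growth} for $\mu_m$ and $j\le p$, with fixed constants and $\rho>1$. We use the small-ball method \cite{KM}. Choose $1<\rho<\rho_1<\ell/4$. By Proposition \ref{prop:cap}(ii), there is $r\ge\rho_1$ with
\begin{align}
M_r(P)\le C(r/\rho_1)^j\max_\Omega|P|\qquad\text{for all }P\in\Pi_j. \label{eq:box}
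\end{align}
Since $\mathcal T_j(t)\le(t+\sqrt{t^2-1})^j$ for $t\ge1$, we can fix $\epsilon>0$ so that the factor in (c) is at most $(\rho_1/\rho)^j$ for all $j$. For nonzero $P\in\Pi_j$, put $t_P=\frac12(\rho/\rho_1)^j\max_\Omega|P|$. By (c), the set $\{|P|>t_P\}$ fills more than a fraction $\epsilon$ of $\Omega$. So it has probability at least a constant $c_1>0$.

This set is a disjoint union of two sets of the form $\{G>0\}$ with $G\in\Pi_p$, and that class has VC dimension at most $n$. By the Vapnik--Chervonenkis inequality \cite{DL}, with probability at least $1-e^{-2mt^2}$, the empirical and true measures differ by at most $C\sqrt{n/m}+t$ on the whole class. Take $t=c_1/8$ and $m\ge Cn$. Then $\mu_m(|P|>t_P)\ge c_1/2$ for all $j\le p$ and all nonzero $P\in\Pi_j$. Hence $\|P\|_{\mu_m}\ge\sqrt{c_1/2}\;t_P$, which together with \eqref{eq:box} gives \eqref{eq:growth}.
\end{proof}

Since the exceptional probability in (ii) is at most $e^{-cp}$, a sweep over a fixed grid of subexponentially many thresholds fails as well. The number $4$ enters only through the capacity, as the next statement shows.

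\begin{corollary}\label{cor:product}
Let $\mu$ be as in Proposition \ref{prop:cap}(ii), and let the states lie in its support and be equidistributed for $\mu$. Take $m$ so large that $\|P\|_\mu\le2\|P\|_{\mu_m}$ on $\Pi_p$, and let $\eta\sim\mathcal N(0,\tau^2I_m)$. The following hold with probability tending to one as $p\to\infty$. If $\min_i\capa(K_i)>1$ and $\tau\sqrt n\log p\to0$, then a suitable threshold recovers $S$. If $\min_i\capa(K_i)<1$, $\tau\ge e^{-cp}$ and $\lambda\le e^{cp}$, then $S$ is not recovered.
\end{corollary}

\begin{proof}
Combine Proposition \ref{prop:cap}(ii) with Theorems \ref{thm:stable} and \ref{thm:unstable}.
\end{proof}

A sharp transition also exists without product structure. Define $\gamma_S(\mu)$ in the same way as $\gamma_S$, but as an infimum of $\|P\|_\mu$ over polynomials of all degrees. By Theorem \ref{thm:radius}, $\lambda\gamma_S(\mu)$ is the largest noise radius that is valid for every $p$ in the limit of many samples.

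\begin{theorem}\label{thm:scale}
Let $\mu$ have positive capacity and be supported in a box with shortest side $\ell$. There is a number $L_c\in[4/\ell,\,1/\capa(\mu)]$ such that, for every finite set $S$ of monomials,
\begin{align*}
\gamma_S(\mu^L)>0\quad\text{if }L>L_c,\qquad\qquad\gamma_S(\mu^L)=0\quad\text{if }L<L_c.
\end{align*}
\end{theorem}

\begin{proof}
Call a nonzero polynomial \textit{separated} if all its nonzero coefficients have modulus at least one. Let $\Gamma(L)$ be the infimum of $\|P\|_{\mu^L}$ over separated $P$. If $P$ is separated and $L'<L$, then $P((L/L')u)$ is separated, and its norm for $\mu^{L'}$ equals $\|P\|_{\mu^L}$. So $\Gamma$ is nondecreasing. It vanishes if $L\ell<4$, as powers of the polynomial in (b) show. It is positive if $L\capa(\mu)>1$, by \eqref{eq:coef} applied to a term of top degree. Put $L_c=\inf\{L:\Gamma(L)>0\}$.

If $\Gamma(L)=0$, there are separated polynomials with norms tending to zero. The monomials in $S$ are linearly independent in $L^2(\mu^L)$, so these polynomials eventually have a term outside $S$. Thus $\gamma_S(\mu^L)=0$.

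Now let $\Gamma=\Gamma(L)>0$, and let $P$ be feasible for $\gamma_S(\mu^L)$. Its smallest nonzero coefficient has modulus at most $\|P\|/\Gamma$. If $\|P\|<\Gamma$, the corresponding term must belong to $S$. Deleting it leaves a feasible polynomial of norm at most $(1+D/\Gamma)\|P\|$, where $D=\max_{\alpha\in S}\|u^\alpha\|$. At most $s$ deletions are possible, so $\|P\|\ge\Gamma(1+D/\Gamma)^{-s}$.
\end{proof}

Multiplying the states by $L$ is the same as thresholding the coefficient of $u^\alpha$ at $\lambda L^{|\alpha|}$. For data of positive capacity, any $L>1/\capa(\mu)$ thus brings the algorithm into the regime of Theorem \ref{thm:stable}.

\subsection{Examples and Sharpness}

\begin{example}[Recovery from an inaccurate first fit]
Let the states be uniform on $[5,45]$, which has capacity $10$, and use the inner product of $L^2(\mu)$, the limit of many samples. The origin corresponds to the point $-5/4$ for the Legendre polynomials, where they grow like $2^{j+o(j)}$. The constant term of $x^0$ therefore has standard deviation $\tau2^{p+o(p)}$. For $\tau=1/p$ it is essentially pure noise, even when $f$ has a constant term. Nevertheless, Corollary \ref{cor:product} shows that $S$ is recovered. \qed
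\end{example}

\begin{example}[Exact rates on the unit interval]
Let $\mu$ be uniform on $[0,1]$, and again use $L^2(\mu)$. Write $\approx$ for equality up to a factor $p^{O(1)}$. We claim that
\begin{align*}
\kappa_S\approx\Big(\frac{1+\sqrt5}{2}\Big)^{-2p},\qquad\beta_S\approx(1+\sqrt2)^{-2p}.
\end{align*}
The M\"untz distance formula \cite{BE} states that $\delta_j(T)=(2j+1)^{-1/2}\prod_{i\in T\setminus\{j\}}|i-j|/(i+j+1)$. Adding or removing the elements of the fixed set $S$ changes this by a polynomial factor. For $T=\{a,\dots,p\}$, we get:
\begin{align*}
\frac1{\delta_j(T)}\approx t_{a,j}:=\frac{(p+j)!}{(j-a)!\,(j+a)!\,(p-j)!}.
\end{align*}
The ratio $t_{a,j+1}/t_{a,j}$ decreases in $j$, and $t_{a,a}\le t_{a,p}$. Hence $\min_jt_{a,j}=t_{a,a}=\binom{p+a}{2a}$. Any set $T'$ with least element $a$ has $\delta_a(T')\ge\delta_a(T)$. Therefore $1/\kappa_S\approx\sum_a\binom{p+a}{2a}$, which is the Fibonacci number $F_{2p+1}$. Likewise $1/\beta_S\approx\sum_jt_{0,j}$, the central Delannoy number, which grows like $(1+\sqrt2)^{2p}$. By Theorem \ref{thm:white}, the critical noise level for these data is $(0.381\ldots)^p$, up to a polynomial factor. \qed
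\end{example}

\begin{example}[Normalized columns]
Suppose that the columns of $A$ are scaled to unit norm, and that the threshold is applied to the scaled coefficients. Let $R$ be the largest modulus of the first coordinate of a state, and put $t=u_1/R$. The polynomial $(t-t^3)^{\lfloor p/3\rfloor}$ is bounded by $2^{-\lfloor p/3\rfloor}$ on the data. Its nonzero scaled coefficients have modulus at least $m^{-1/2}$, because $\|t^j\|_{\mu_m}\ge m^{-1/2}$. Hence $\kappa_S\le\sqrt m\,2^{-\lfloor p/3\rfloor}$ for large $p$. By Theorem \ref{thm:white}, recovery has probability at most $n^2\lambda m2^{-\lfloor p/3\rfloor}/\sigma$. For bounded $\lambda$, this normalization requires exponentially many samples on \textit{every} real data set. \qed
\end{example}

\section{Application: Noisy States and Finite Differences}
\label{sec:app}

In the experiments of \cite{ZS}, noise is added to the states and the derivatives are central differences. The noise then enters $A$ as well as $b$. We analyze this procedure with disjoint difference stencils, which for a single trajectory means keeping every third row.

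Let $F$ be a polynomial vector field with first component $f\ne0$. Take points $\bar v_1,\dots,\bar v_m$ in a fixed compact set $K$, whose empirical measures converge weakly to $\mu$ as $m\to\infty$. They may come from one long trajectory, or from short bursts as in \cite{STW}. Let $u^i$ solve $\dot u=F(u)$ with $u^i(0)=\bar v_i$. We observe $u^i(-h)$, $u^i(0)$ and $u^i(h)$ with independent $\mathcal N(0,\sigma^2I_d)$ errors, where $0<\sigma\le1$. Call these observations $v_i^-$, $v_i$ and $v_i^+$. The dictionary is built from the $v_i$, and
\begin{align*}
b_i=\frac{(v_i^+-v_i^-)_1}{2h\sqrt m}.
\end{align*}
We take $h=m^{-1/2}$. The product $h\sqrt m$ is of order one in both experiments of \cite{ZS}. In this regime, the noise in each difference quotient diverges as $m\to\infty$.

\begin{theorem}\label{thm:app}
The following hold with constants independent of $p$ and $\sigma$.
\begin{enumerate}[(i)]
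\item If $\capa(\mu)>1$ and $\lambda$ is drawn at a level $\Lambda\ge C\sigma$, then
\begin{align*}
\limsup_{m\to\infty}\Prob(S\text{ is not recovered within }C\log p\text{ steps})\le2e^{-c\Lambda^2/\sigma^2}+C\Lambda\sqrt n\log p.
\end{align*}
\item If $K$ is as in Theorem \ref{thm:unstable}, $p$ is large, $e^{-cp}\le\sigma\le c/\sqrt p$ and $\lambda\le e^{cp}$, then
\begin{align*}
\limsup_{m\to\infty}\Prob(S\text{ is recovered})\le e^{-cp}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on $v_1,\dots,v_m$. The matrix $A$ has full rank almost surely when $m\ge n$. Since the stencils are disjoint, \eqref{eq:noise} holds with $\tau=\sigma/\sqrt2$ and
\begin{align*}
(\eta_0)_i=m^{-1/2}\big(f(\bar v_i)-f(v_i)+O(h^2)\big).
\end{align*}
Write $v_i=\bar v_i+\sigma G_i$, where $G_i\sim\mathcal N(0,I_d)$. Then $|f(\bar v_i)-f(v_i)|\le C\sigma(1+|G_i|)^q$, so $\|\eta_0\|_2\le C\sigma$ with probability tending to one. By Chebyshev's inequality, each moment of $\mu_m$ converges in probability to the corresponding moment of $\tilde\mu=\mu*\mathcal N(0,\sigma^2I_d)$.

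(i) Choose $1<\rho<\rho_1<\capa(\mu)$. For $P\in\Pi_j$, we have $\|P\|_{\tilde\mu}^2=\E\|P(\cdot+\sigma G_1)\|_\mu^2$. The event $\|\sigma G_1\|_\infty\le1$ has probability bounded below. So there is $w\in[-1,1]^d$ with $\|P(\cdot+w)\|_\mu\le C\|P\|_{\tilde\mu}$. For a large fixed $r$,
\begin{align*}
M_r(P)\le M_{r+1}\big(P(\cdot+w)\big)\le C\Big(\frac{r+1}{\rho_1}\Big)^j\|P\|_{\tilde\mu}\le C\Big(\frac r\rho\Big)^j\|P\|_{\tilde\mu}.
\end{align*}
With probability tending to one, $\mu_m$ satisfies the same bound for all $j\le p$, with $C$ doubled. Now apply Theorem \ref{thm:stable}, in which $\|\eta_0\|_2/\tau\le C$.

(ii) Choose $\epsilon>0$ so that $|W|<1$ on the closed $\epsilon$-neighborhood of $K$. The polynomial $P$ in \eqref{eq:integer} is exponentially small there. For $u\in K$ and $\sigma|G|>\epsilon$, we have:
\begin{align*}
P(u+\sigma G)^2\le C^pe^{2p\sigma|G|}\le C^p\exp\Big(8p^2\sigma^2-\frac{\epsilon^2}{8\sigma^2}+\frac{|G|^2}{4}\Big).
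\end{align*}
If $\sigma\le c/\sqrt p$ with $c$ small, the Gaussian expectation of the right-hand side is at most $Ce^{-p}$. So $\|P\|_{\tilde\mu}$ is exponentially small in $p$, and the same holds for $\|P\|_{\mu_m}$ with probability tending to one. This bound is the only property of the states used in the proof of Theorem \ref{thm:unstable}. That proof therefore applies, after decreasing $c$.
\end{proof}

State noise of size $o(1/(\sqrt n\log p))$ is thus harmless above capacity one, whereas exponentially small state noise already defeats the algorithm on data normalized to $[-1,1]^d$. This agrees with the observations in \cite{RWS}. By Proposition \ref{prop:cap}, part (i) applies after a change of units to every $\mu$ of correlation dimension greater than $d-1$. For the Lorenz attractor, where $d=3$, the numerical estimate of this dimension is $2.05$ \cite{GP}. We have not determined the capacity of the Lorenz measure in its usual units.

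\section{Discussion}

The question in \cite{ZS} about the threshold and the noise has a two-sided answer. For any dictionary, the critical noise level is $x_{\min}\kappa_S$ up to polynomial factors, and $\kappa_S$ can be computed from the dictionary and a candidate support. For monomials, whether this level is exponentially small depends on the capacity of the data. Above capacity one, the benefit of iterating, seen in \cite{ZS} in an example, is exponential in the degree and takes logarithmically many steps to obtain. The failure below capacity one belongs to the algorithm, since a change of units removes it when the capacity is positive.

Several limitations remain. The positive results for a fixed $x^*$ hold for most thresholds in a range, and we do not prove them for each one. The case of capacity exactly one is not treated. For general distributions, Theorem \ref{thm:scale} gives the critical scale but not its value, and we prove exponential decay only when a small integer polynomial exists. It is natural to ask whether the decay is exponential for all $L<L_c$. Finally, Section \ref{sec:app} uses disjoint stencils, and the case of overlapping stencils is open.

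\end{document}
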